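# How Far Is a Random Playout from Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in repeated games with an arbitrary real payoff matrix, where the adversary has a budget of $T$ moves and may play each column with either sign. We bound the ratio of the minimax regret to the regret forced by the best random playout, that is, the best i.i.d. adversary. With $n$ columns the ratio is always $O(\log n\,(\log\log n)^{3/2})$, and it can be $\Omega(\log n/\sqrt{\log\log n})$ for all $T\ge n$. With rank $d$ and $T\ge 2d$ it is at most $6d^{1/4}$, and it can be $\Omega(d^{1/4}/\sqrt{\log d})$, even for linear optimization over the unit ball of a norm. Without the choice of sign, the ratio can be $\Omega(\sqrt{n/\log n})$ as $T\to\infty$.

## 1 Introduction

How much does an adversary gain by watching the game? Sometimes it gains nothing. Abernethy and Warmuth [3] showed that for a positive diagonal loss matrix and a monotone budget, the minimax value can be read off a *random playout*, in which the adversary's moves are drawn i.i.d. They ended by asking about arbitrary matrices. Later playout algorithms [16] assume that an i.i.d. adversary is nearly as strong as the worst one, a comparison also studied in [1].

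In the present paper we ask how good that approximation is for *every* matrix. We take the budget to be a number of moves and the objective to be regret. Our main setting is *two-sided*: the adversary may play a column or its negative, as a trader may buy or sell. Up to a factor of two, the question is then how far sequential Rademacher complexity [17] can exceed classical Rademacher complexity. We give three answers.

**Games with $n$ columns.** For two-sided games the worst ratio is $(\log n)^{1+o(1)}$ (Theorems 4.1 and 4.2). For Boolean matrices the answer is $\Theta(\sqrt{\log n})$, by Sauer's lemma and the example of thresholds. For real matrices, Block et al. [6] compared the two fat-shattering dimensions. Summing their comparison over scales with [7] gives an exponent of about $3/2$, and we know of no better earlier bounds. Thus neither $1/2$ nor $3/2$ is the right exponent. The key step is to show that all scales share the same $\ln n$ units of information about the adversary's move.

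**Games of rank $d$.** For two-sided games with $T\ge2d$ the worst ratio is $d^{1/4}$, up to a factor $O(\sqrt{\log d})$ (Theorems 3.1 and 5.1). The lower bound comes from a $d$-dimensional norm whose type 2 constant is $O(\sqrt{\log d})$ and whose martingale type 2 constant is $\Omega(d^{1/4})$. These constants govern statistical and online linear optimization, respectively [19]. They are known to be inequivalent in infinite dimension [10, 14], but we know of no earlier determination of the exponent in dimension $d$.

**One-sided games.** If negated columns are unavailable, the logarithmic bound fails. There is a matrix with $n$ columns whose ratio is $\Omega(\sqrt{n/\log n})$ for all sufficiently large $T$ (Theorem 6.1).

These results concern the value of the game, and only Theorem 3.1 comes with an efficient algorithm. We do not resolve the computational question of [3] for general monotone budgets. Computation raises separate obstacles; see, for example, Wu's oracle lower bound [20].

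## 2 Preliminaries

**Notation:** We write $x(i)$ for the $i$th coordinate of $x$, $\mathbf e_i$ for the $i$th basis vector, and $\Delta_n$ for the distributions on $[n]$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The $\epsilon_t$ are independent uniform signs. We use Khintchine's bound $\mathbb E|\epsilon_1+\dots+\epsilon_\tau|\ge\sqrt{\tau/2}$. The *tree of depth $h$* has the sign words of length less than $h$ as its nodes, and those of length $h$ as its leaves. For a word $z$, we write $z_{<t}$ for its prefix of length $t-1$.

### 2.1 The Setting: Two-Sided Games

An instance is a budget $T$ and a real matrix $M$, whose rows form a finite set $K\subset\mathbb R^n$. On round $t=1,\dots,T$:

1. The player chooses a mixed row $p_t\in\operatorname{conv}K$.
2. The adversary chooses a column $i_t$ and a sign $y_t$.
3. The player gains $y_tp_t(i_t)$.

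The regret is $\max_{x\in K}\sum_ty_tx(i_t)-\sum_ty_tp_t(i_t)$, and $V_T$ is its minimax value. The *playout value* is
$$P_T:=\max_{q\in\Delta_n}\ \mathbb E\max_{x\in K}\sum_{t=1}^T\epsilon_tx(i_t),\qquad i_t\sim q\ \text{ i.i.d.}$$
Every player suffers this expected regret against the maximizing playout. By symmetrization, an i.i.d. adversary with biased signs forces at most $2P_T$ against a best response.

Let $S_T$ be the maximum of the same expectation over *predictable* columns, meaning that $i_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Then
$$P_T\le S_T\le V_T\le 2S_T. \tag{1}$$
The first two inequalities are immediate, and the last is the sequential symmetrization theorem of [17].

Throughout, $A:=P_T/\sqrt T$.

**Lemma 2.1.** *For any columns $i_1,\dots,i_m$ with $m\le T$, repetitions allowed,*
$$\mathbb E\max_{x\in K}\sum_{l=1}^m\epsilon_lx(i_l)\le2A\sqrt m .$$
*In particular, two rows differ by at most $4A$ in any column.*

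*Proof.* Run the playout that draws $l$ uniformly from $[m]$, and let $Z_l$ be the sum of the signs that $l$ receives. With $\lambda=T/m\ge1$ we have $\mathbb EZ_l^2=\lambda$ and $\mathbb EZ_l^4\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Z_l|\ge\sqrt\lambda/2$.

The joint law of the $Z_l$ is invariant under sign changes. By Jensen's inequality, $P_T$ is therefore at least $\sqrt\lambda/2$ times the left side. The last claim is the case $m=1$. $\square$

If $A=0$, there is only one row and $V_T=0$. We assume $A>0$ from now on. We also need a standard maximal inequality.

**Lemma 2.2.** *Let the $i_t$ be predictable and let $Z=\sum_t\epsilon_t\mathbf e_{i_t}$. If a random vector $D$, which may depend on all the signs, takes at most $N$ values, then*
$$\mathbb E\langle D,Z\rangle\le\Big(2\ln N\cdot\mathbb E\sum_tD(i_t)^2\Big)^{1/2}.$$

*Proof.* For fixed $x$ and $\lambda>0$, we have $\mathbb E\exp\big(\lambda\langle x,Z\rangle-\frac{\lambda^2}2\sum_tx(i_t)^2\big)\le1$. Sum over the values of $D$, apply Jensen's inequality, and optimize $\lambda$. $\square$

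## 3 The Algorithm

We begin with matrices of rank $d$. Write $x(i)=\langle f_x,u_i\rangle$, where the $u_i$ span $\mathbb R^d$. The following algorithm adds a short random playout to the history and then follows the leader. It combines perturbed-leader analysis [12, 2] with a volumetric spanner [9, 5]. A related fourth-root bound for finite domains appears in [8].

---

**Algorithm 1** Playout on $2d$ columns

Choose: $v_1,\dots,v_{2d}$ among the $u_i$, with repetition, maximizing $\det\sum_lv_lv_l^\top$

Input on round $t$: $z=\sum_{s<t}y_su_{i_s}$

Sample: independent $\xi_1,\dots,\xi_{2d}$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$

Play: the row $x$ maximizing $\langle f_x,\ z+\eta\sum_l\xi_lv_l\rangle$

---

**Theorem 3.1.** *If $M$ has rank $d$ and $T\ge2d$, then Algorithm 1 with $\eta^2=\pi T/(2\sqrt{2d})$ has regret at most $6d^{1/4}P_T$. Hence $V_T\le 6d^{1/4}P_T$.*

*Proof.* Let $G=\sum_lv_lv_l^\top$. Since $\sum_lv_l^\top G^{-1}v_l=d$, some $v_l$ has $v_l^\top G^{-1}v_l\le1/2$. Replacing it by a column $u$ multiplies the determinant by at least $(1+u^\top G^{-1}u)/2$. Maximality gives $u^\top G^{-1}u\le1$. Hence $u=\sum_la_lv_l$ with $\|a\|_2\le1$, where $a_l=v_l^\top G^{-1}u$.

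Put $\Phi(z)=\mathbb E\max_x\langle f_x,z+\eta\sum_l\xi_lv_l\rangle$. Its derivative along $u_i$ is the expected $i$th entry of the row played.

The noise density has Fisher information $\pi^2$. So shifting $\xi$ by $sa/\eta$ changes its law by at most $\pi|s|/(2\eta)$ in total variation. By Lemma 2.1, this changes the derivative by at most $2\pi A|s|/\eta$. Each round therefore increases $\Phi$ by at most the player's gain plus $\pi A/\eta$.

Jensen's inequality gives $\Phi(z)\ge\max_x\langle f_x,z\rangle$. Each $\xi_l$ is the conditional mean of a uniform sign, so Jensen's inequality and Lemma 2.1 give $\Phi(0)\le2\eta A\sqrt{2d}$. The regret is thus at most
$$2\eta A\sqrt{2d}+\pi AT/\eta\le6d^{1/4}A\sqrt T.\qquad\square$$

## 4 Minimax Optimality up to a Logarithm

We now bound the ratio in terms of the number of columns. First we partition $K$ into cells within which large differences are exponentially rare. The next two lemmas adapt the counting and separation arguments of Mendelson and Vershynin [13] and Rudelson and Vershynin [18].

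Fix $g>0$. A *box* of a nonempty set $F\subseteq K$ consists of a set $S$ of columns and integers $(s_i)_{i\in S}$, with the following property. However we choose, for each $i\in S$, one of the conditions $x(i)\le s_ig$ and $x(i)\ge(s_i+1)g$, some $x\in F$ satisfies all the chosen conditions. The set $S=\emptyset$ counts as one box.

**Lemma 4.1.** *Let $k=16A^2/g^2$, and suppose $k<T$ and $k\le m$. Then at most $(e^2m/k)^k$ boxes of $K$ are supported on any given set of at most $m$ columns.*

*Proof.* A box on $s\le T$ columns gives $sg/2\le2A\sqrt s$ by Lemma 2.1, so $s\le k$. Restrictions of boxes are boxes and $k<T$, so every box has at most $k$ columns.

Fix $S$ with $|S|=s\le k$, and let $L$ be the projection of $\operatorname{conv}K$ on $S$. Comparing support functions shows that $L$ contains the cube $\prod_i[s_ig,(s_i+1)g]$ of each box on $S$. These cubes have disjoint interiors.

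Let $\bar L$ be the Minkowski average of the $2^s$ coordinate reflections of $L$. By Brunn–Minkowski, $\operatorname{vol}L\le\operatorname{vol}\bar L$. By Lemma 2.1, the support function of $\bar L$ at each sign vector is at most $2A\sqrt s$. So $\bar L$ lies in the $\ell_1$ ball of that radius, and the number of boxes on $S$ is at most
$$(4A\sqrt s/g)^s/s!\le k^s/s!\le e^k .$$
Finally, there are at most $(em/k)^k$ choices of $S$. $\square$

**Lemma 4.2.** *Let $\nu\in\Delta_n$, $p\ge1$ and $1\le R\le T$. Then $K$ has a partition into at most $e^R$ cells such that any $x,x'$ in one cell satisfy*
$$\nu\Big\{i:\ |x(i)-x'(i)|>CA\ln(2p)\sqrt{p/R}\Big\}\le e^{-p}.$$

*Proof.* Set
$$k=\frac{R}{100p},\qquad g=\frac{4A}{\sqrt k},\qquad \ell=\lceil\log_2(7p)\rceil,\qquad r=(2\ell+1)g.$$
A column *separates* two rows if they differ there by more than $r$. Two rows are *far* if their separating columns have $\nu$-mass greater than $e^{-p}/2$.

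It suffices to show that a set of pairwise far rows has size at most $e^R$. Indeed, we can then take a maximal such set and assign each row to a member from which it is not far. This gives the partition, with threshold $2r$.

*Sampling.* Suppose $F$ consists of $\lfloor e^R\rfloor+1$ pairwise far rows. Draw $m=\lceil64Re^p\rceil$ columns from $\nu$. By Chernoff's bound, a given pair is separated by less than an $e^{-p}/4$ fraction of the sample with probability at most $e^{-4R}$. There are at most $e^{2R}$ pairs, so we can fix a sample on which this happens to none.

Take $F'\subseteq F$ with $|F'|\ge2$, and let $X,X'$ be independent and uniform in $F'$. They are distinct with probability at least $1/2$. So some sampled column $i$ satisfies
$$\Pr\big(|X(i)-X'(i)|>r\big)\ge e^{-p}/8. \tag{2}$$

*Splitting.* For integers $s$, let $a_s=\Pr(X(i)\le sg)$ and $b_s=\Pr(X(i)\ge(s+1)g)$. We claim that some $s$ has $a_s,b_s>0$ and $\sqrt{a_s}+\sqrt{b_s}\ge1$.

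Otherwise, let $s_0$ be least with $a_{s_0}\ge1/2$. For $s\ge s_0$ we get $1-a_{s+1}\le b_s\le(1-a_s)^2$. For $s\le s_0-2$ we get $a_s\le(1-b_s)^2\le a_{s+1}^2$. Hence $X(i)$ lies in $[(s_0-1-\ell)g,(s_0+\ell)g]$ except with probability $2\cdot2^{-2^\ell}$. The probability in (2) is then at most $4\cdot2^{-7p}<e^{-p}/8$, a contradiction.

Thus the sets $F_-=\{x\in F':x(i)\le sg\}$ and $F_+=\{x\in F':x(i)\ge(s+1)g\}$ are nonempty, and $\sqrt{|F_-|}+\sqrt{|F_+|}\ge\sqrt{|F'|}$.

*Counting.* Consider only boxes supported on the sample. Every box of $F_-$ or $F_+$ is a box of $F'$. A box common to both cannot use column $i$. Adding that column with $s_i=s$ gives a box of $F'$ that belongs to neither. So the number of boxes of $F'$ is at least the sum of the numbers for $F_-$ and $F_+$.

By induction, $F$ has at least $\sqrt{|F|}>e^{R/2}$ boxes. But by Lemma 4.1, the logarithm of their number is at most
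$$\frac R{100p}\big(2+p+\ln(6500p)\big)<\frac R2.\qquad\square$$

We now chain these partitions, choosing each $\nu$ to be the law of the adversary's move given the coarser cells. This prediction can be poor at one scale only if the next cells reveal information about the move, and there is at most $\ln n$ to reveal. Entropy is telescoped in a similar way in correlation rounding [15]. Chaining is combined with information bounds, for another purpose, in [4].

**Theorem 4.1.** *For every real matrix with $n\ge16$ columns and every $T\ge1$,*
$$V_T\le C\,(\ln\ln n)^{3/2}\sqrt{\ln n\cdot\ln(2\min\{n,T\})}\ P_T .$$

*Proof.* By (1) it suffices to bound $S_T$. Fix predictable columns $i_t$, let $Z=\sum_t\epsilon_t\mathbf e_{i_t}$, and let $X\in K$ maximize $\langle X,Z\rangle$. Let $I$ be the column played at an independent, uniformly random time. For $B\subseteq K$, let $\nu_B$ be the law of $I$ given $X\in B$, chosen arbitrarily if this event is null.

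*The partitions.* Put $J=\lfloor\log_2\min\{n,T\}\rfloor$. Let $p^*=2^{L-1}$ be the first power of two exceeding $\ln(2n)$, so that $L=O(\ln\ln n)$.

Start with $\mathcal B_{-1}=\{K\}$. For $j=0,\dots,J$, form $\mathcal B_j$ by splitting each $B\in\mathcal B_{j-1}$ as follows. Apply Lemma 4.2 to the average of $\nu_B$ and the uniform distribution, with $R=2^j$ and each $p\in\{1,2,4,\dots,p^*\}$. Intersect $B$ with the common refinement of these $L$ partitions. Then $\ln|\mathcal B_j|\le L2^{j+1}$.

Let $\sigma_j=CAL2^{-j/2}$. If $D$ is the difference of two rows in one of the new cells inside $B$, then for each of these $p$,
$$\nu_B\{i:|D(i)|>\sigma_j\sqrt p\}\le2e^{-p},\qquad\text{and}\qquad\|D\|_\infty\le\sigma_j\sqrt{p^*}. \tag{3}$$
The second bound holds because the averaged distribution gives every column mass greater than $e^{-p^*}$. Summing over $p$,
$$\mathbb E_{i\sim\nu_B}\exp\frac{D(i)^2}{4\sigma_j^2}\le e^{1/4}+\sum_p2e^{-p/2}\le4. \tag{4}$$

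*The links.* Fix a representative row in every cell. Let $B_j$ be the cell of $X$ in $\mathcal B_j$, let $X_j$ be its representative, and put $D_j=X_{j+1}-X_j$. For $0\le j<J$, the vector $D_j$ is determined by $B_{j+1}$ and satisfies (4) with $B=B_{j-1}$.

Condition on $B_{j+1}$ and apply the inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$. This gives
$$\mathbb E\,D_j(I)^2\le4\sigma_j^2(\ln4+\beta_j),$$
where, writing $H$ for Shannon entropy,
$$\beta_j=\mathbb E\,\mathrm{KL}(\nu_{B_{j+1}}\|\nu_{B_{j-1}})=H(I\mid B_{j-1})-H(I\mid B_{j+1}).$$
These terms telescope, so $\sum_j\beta_j\le2\ln n$.

Since $\mathbb E\sum_tD_j(i_t)^2=T\,\mathbb ED_j(I)^2$, Lemma 2.2 yields
$$\mathbb E\langle D_j,Z\rangle\le CL^{3/2}P_T\sqrt{1+\beta_j}.$$
By Cauchy–Schwarz, the links together contribute at most
$$CL^{3/2}P_T\sqrt{J(J+2\ln n)}\le CL^{3/2}P_T\sqrt{J\ln n}.$$

*The two ends.* The fixed row $X_{-1}$ contributes zero in expectation. By Lemmas 2.1 and 2.2, $\mathbb E\langle X_0-X_{-1},Z\rangle\le C\sqrt L\,P_T$.

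Finally, $\|Z\|_1\le T$ and $\mathbb E\|Z\|_2^2=T$, so $\mathbb E\|Z\|_1\le\sqrt{T\min\{n,T\}}$. With (3) this gives
$$\mathbb E\langle X-X_J,Z\rangle\le CL\sqrt{\ln n}\,P_T .$$
Adding the contributions proves the theorem. $\square$

### 4.1 A Nearly Matching Lower Bound

One tree gives a gap of $\sqrt{\log n}$. We stack trees at many scales, and use a Reed–Solomon code to make the location of each scale depend on all earlier choices. An adaptive adversary collects regret at every scale, while a playout effectively collects it at only one.

**Theorem 4.2.** *For every sufficiently large $n$ there is a matrix with $n$ columns such that, for all $T\ge n$,*
$$P_T\le6\sqrt T\qquad\text{and}\qquad V_T\ge\frac{c\ln n}{\sqrt{\ln\ln n}}\sqrt T .$$

*Proof.* Let $J$ be the largest integer for which $h=\lceil J\log_2J\rceil$ satisfies $2^{3h+1}\le n$. Then $h=\Theta(\ln n)$ and $J=\Theta(\ln n/\ln\ln n)$. Put $k_j=J^j$. Identify the leaves of the depth-$h$ tree with the field $\mathbb F$ of size $2^h$, and fix distinct $\alpha_1,\dots,\alpha_{k_J}\in\mathbb F$. A leaf $z$ has a *path vector* $\pi_z$, equal to $z_t$ at node $z_{<t}$ and zero elsewhere.

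*The matrix.* Take one tree for each triple $(j,l,a)$ with $j\in[J]$, $l\in[k_j]$ and $a\in\mathbb F$. Their nodes are the columns. There are at most $2^{3h+1}$ of these, and we pad with zero columns.

A row chooses a leaf $z^{j,l}$ for every pair $(j,l)$. Its *history* $w_j$ is the list of its choices at levels before $j$, read as the coefficients of a polynomial over $\mathbb F$. The row equals $k_j^{-1/2}\pi_{z^{j,l}}$ on the tree $(j,l,w_j(\alpha_l))$, and zero on all other trees. A level-$j$ history has degree less than $2k_j/J$. So two distinct ones agree on at most a $2/J$ fraction of $\alpha_1,\dots,\alpha_{k_j}$.

*The adaptive adversary.* It takes the levels in order and walks down each tree $(j,l,w_j(\alpha_l))$. It plays the current node $\tau_j=\lfloor T/(Jhk_j)\rfloor\ge1$ times with random signs, and then moves to the child given by the sign of their sum, breaking ties arbitrarily. These choices define a row. Leftover rounds add zero to that row's expected payoff, so
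$$S_T\ge\sum_jk_jh\cdot k_j^{-1/2}\sqrt{\tau_j/2}\ge\tfrac12\sqrt{JhT}.$$

*Playouts.* Condition on the columns played. Then $Z=\sum_t\epsilon_t\mathbf e_{i_t}$ has independent centered coordinates with total variance $T$.

On each tree let $Y=\max_z\langle\pi_z,Z\rangle\ge0$. In terms of the root and the two subtrees,
$$Y^2\le(Z_{\rm root}+Y_+)^2+(-Z_{\rm root}+Y_-)^2 .$$
By induction, $\mathbb EY^2$ is at most twice the variance on that tree. Let $\mathbf Y_j$ be the vector of these maxima at level $j$, and let $\mathbf Y=(\mathbf Y_j)_j$. Then $\mathbb E\|\mathbf Y\|_2^2\le2T$.

For a level-$j$ history $w$, let $v_w$ be the unit vector equal to $k_j^{-1/2}$ on each of the trees that $w$ selects. Distinct histories have $\langle v_w,v_{w'}\rangle\le2/J$. Level $j$ contributes at most $\langle v_{w_j},\mathbf Y_j\rangle$ to a row's payoff.

Call $w$ *heavy* if $\langle v_w,\mathbf Y_j\rangle>2\|\mathbf Y_j\|_2/\sqrt J$. If $m\ge1$ histories are heavy, summing their vectors gives $2m/\sqrt J<\sqrt{m+2m^2/J}$. Hence $m<J/2$.

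Given a row, let $j^*$ be the last level at which its history is heavy. The later levels, or all levels if there is no such $j^*$, contribute at most $(2/\sqrt J)\sum_j\|\mathbf Y_j\|_2\le2\|\mathbf Y\|_2$. Level $j^*$ contributes at most $\|\mathbf Y\|_2$.

The earlier levels contribute an amount $G(w_{j^*})$ determined by the history. For a fixed level-$j$ history $w$, the quantity $G(w)$ is a sum of at most $T$ signs with coefficients bounded by $J^{-1/2}$. It is independent of $\mathbf Y_j$, and hence of whether $w$ is heavy. Therefore
$$\mathbb E\sum_j\sum_{w\text{ heavy}}G(w)^4\le\frac{J^2}2\cdot\frac{3T^2}{J^2}.$$
Altogether, $P_T\le3\sqrt{2T}+(3/2)^{1/4}\sqrt T\le6\sqrt T$. $\square$

## 5 Online Linear Optimization in a Norm

Suppose the adversary plays in the unit ball of a norm and the player in the dual ball. Then $P_T$ and $S_T$ are the suprema of $\mathbb E\|\sum_t\epsilon_tx_t\|$ over i.i.d. and over predictable vectors $x_t$ in the unit ball. We show that Theorem 3.1 is nearly tight even for these games. We place a tree of depth $\sqrt d$ in $\mathbb R^d$ by a random embedding, in the spirit of [11]. The difficulty is to control playouts on *all* vectors of the resulting ball.

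**Theorem 5.1.** *For every sufficiently large $d$ there is a norm on $\mathbb R^d$ with the following properties.*

1. *For all fixed vectors $x_1,\dots,x_m$,*
$$\mathbb E\Big\|\sum_l\epsilon_lx_l\Big\|\le C\sqrt{\ln d}\,\Big(\sum_l\|x_l\|^2\Big)^{1/2}.$$
2. *For every $T\ge\sqrt d$, there are predictable $x_t$ in the unit ball with*
$$\mathbb E\Big\|\sum_{t\le T}\epsilon_tx_t\Big\|\ge c\,d^{1/4}\sqrt T.$$

*Moreover, some finite matrix of rank at most $d$ has $P_T\le C\sqrt{T\ln d}$ and $V_T\ge cd^{1/4}\sqrt T$ for all these $T$.*

*Proof.* Let $h=\lfloor\sqrt d\rfloor$. Give each node $v$ of the depth-$h$ tree an independent vector $u_v\sim N(0,I_d/d)$. For each word $z$ of length at most $h$, put $f_z=\sum_{t\le|z|}z_tu_{z_{<t}}$. Define
$$\|x\|=\max\Big\{\|x\|_2,\ \max_z|\langle f_z,x\rangle|\Big\}.$$

A *segment* is a difference $y=f_z-f_w$, where $w$ is a proper prefix of $z$. It *uses* the nodes $z_{<t}$ with $|w|<t\le|z|$. Segments are *disjoint* if they use no common node. There are at most $4^h$ segments.

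*Choosing the vectors.* With positive probability, all of the following hold.

(a) Every node has $\|u_v\|\le8$.

(b) Every leaf has $\|f_z\|_2^2\ge h/2$.

(c) If $0\preceq Q\preceq I_d$ and $\operatorname{tr}Q\le h$, then no $d$ disjoint segments all satisfy $y^\top Qy>16$.

Chi-square tail bounds give (b), and $\|u_v\|_2\le2$ for all $v$, except with probability $2^{h+1}e^{-d/16}$.

For (a), condition on such a $u_v$. Its own term contributes at most $4$ to $|\langle f_z,u_v\rangle|$. The other terms form a centered Gaussian of variance at most $4/h$, which exceeds $4$ in absolute value with probability at most $2e^{-2h}$. There are at most $2\cdot4^h$ pairs $(z,v)$, so (a) fails with probability $o(1)$.

For (c), let the matrix $Y$ have $d$ given disjoint segments as its columns. Its entries are independent centered Gaussians of variance at most $h/d$. Let $\psi(Y)$ be the Euclidean norm of its $h$ largest singular values. Then
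$$\mathbb E\psi(Y)\le\sqrt h\,\mathbb E\|Y\|_{\rm op}\le2h,$$
and $\psi$ is 1-Lipschitz in the Frobenius norm. Gaussian concentration gives $\Pr(\psi(Y)>4h)\le e^{-2hd}$, which survives a union bound over the at most $4^{hd}$ choices of segments. Property (c) follows from $\operatorname{tr}(QYY^\top)\le\psi(Y)^2\le16d$.

Fix vectors satisfying (a)–(c).

*Proof of 1.* Normalize so that $\sum_l\|x_l\|^2=1$. Put $W=\sum_l\epsilon_lx_l$ and $\Sigma=\sum_lx_lx_l^\top$. Then $\operatorname{tr}\Sigma\le1$ and $\mathbb E\|W\|_2\le1$.

Obtain $Q$ from $\Sigma$ by replacing each eigenvalue $\lambda$ with $\min\{h\lambda,1\}$. Let $\Pi$ be the projection on the eigenspaces with $\lambda\ge1/h$. Call a segment *good* if $y^\top Qy\le16$. A good segment satisfies
$$\|\Pi y\|_2\le4,\qquad\sum_l\langle y-\Pi y,x_l\rangle^2\le16/h .$$
The maximal inequality for sums of signs therefore gives
$$\mathbb E\max_{y\text{ good}}|\langle y,W\rangle|\le4+\sqrt{\frac{32\ln(2\cdot4^h)}h}\le C. \tag{5}$$

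Take a maximal disjoint family of segments that are not good. By (c), it has fewer than $d$ members. Let $E$ consist of the root and the children of all nodes that the family uses, so that $|E|\le2dh+1$. This set does not depend on the signs.

For a word $z$, let $w$ be its longest prefix in $E$. If $w\ne z$, then the segment $f_z-f_w$ uses no node of the family, because a child of such a node would be a longer prefix in $E$. By maximality, this segment is good.

Thus every $f_z$ is some $f_w$ with $w\in E$, plus at most one good segment. The definition of the norm gives $\sum_l\langle f_w,x_l\rangle^2\le1$, so
$$\mathbb E\max_{w\in E}|\langle f_w,W\rangle|\le\sqrt{2\ln(2|E|)}.$$
Together with (5), this proves 1.

*Proof of 2.* Let $\tau$ be the largest odd integer not exceeding $T/h$. At node $v$, play $u_v/8$ for $\tau$ rounds, and then move to the child given by the sign of the sum of those $\tau$ signs. Let $z$ be the leaf reached.

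The magnitudes of the $h$ sums are independent of their signs, and leftover rounds contribute zero in expectation. Hence
$$\mathbb E\Big\langle f_z,\sum_t\epsilon_tx_t\Big\rangle=\tfrac18\,\mathbb E|\epsilon_1+\dots+\epsilon_\tau|\cdot\mathbb E\|f_z\|_2^2\ge c\sqrt{hT}.$$
This proves 2. Both bounds apply to the finite matrix with entries $\langle f_z,u_v\rangle/8$. $\square$

By Kahane's inequality, property 1 says that the type 2 constant of this norm is $O(\sqrt{\log d})$. Property 2 shows that its martingale type 2 constant is $\Omega(d^{1/4})$.

## 6 One-Sided Games

Now let the adversary choose only a column, and let the player lose $p_t(i_t)$, as in [3]. Write $V_T^+$ for the minimax regret. The regret that an i.i.d. adversary can force against a best response is
$$P_T^+=\max_{q\in\Delta_n}\Big(T\min_{x\in K}\langle x,q\rangle-\mathbb E\min_{x\in K}\sum_tx(i_t)\Big).$$
For large $T$, a playout forces substantial regret only among rows that nearly tie under $q$. The following matrix has few ties.

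**Theorem 6.1.** *For every $n$ divisible by 3 there is a matrix with $n$ columns and entries in $[-1,2]$ such that, for all sufficiently large $T$,*
$$V_T^+\ge c\sqrt{nT}\qquad\text{and}\qquad P_T^+\le C\sqrt{T\ln n}.$$

*Proof.* Let $h=n/3$. Give the nodes $v$ of the depth-$h$ tree numbers $\theta_v\in(0,1/2)$ that are algebraically independent over $\mathbb Q$. The rows are the leaves $z$, and the columns form $h$ blocks of three. On block $j$, row $z$ equals
$$\big(\theta^2+z_j,\ \ \theta^2-z_j,\ \ (1-\theta)^2\big),\qquad\theta=\theta_{z_{<j}}.$$

*The adaptive adversary.* At a node $v$ of length $j-1$, it plays block $j$ for $\tau=\lfloor T/h\rfloor$ rounds, with probabilities $\big(\frac{1-\theta_v}2,\frac{1-\theta_v}2,\theta_v\big)$. A row with parameter $\theta$ has expected loss $\theta_v(1-\theta_v)+(\theta-\theta_v)^2$ per round. So the player's expected loss on this block is at least $\tau\theta_v(1-\theta_v)$.

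Let $N_1,N_2$ count the plays of the first two columns. The adversary moves to the better child, whose expected loss is $\tau\theta_v(1-\theta_v)-\mathbb E|N_1-N_2|$. The moment computation in Lemma 2.1 gives $\mathbb E|N_1-N_2|\ge c\sqrt\tau$. Hence $V_T^+\ge ch\sqrt\tau-O(n)$.

*Ties.* Fix $q^*\in\Delta_n$. Let $j$ be the last block with positive mass, and let $\lambda=\min_x\langle x,q^*\rangle$. Let $\mathbb L$ be the field generated over $\mathbb Q$ by the $\theta_v$ with $|v|<j-1$.

If row $z$ is optimal, then $\theta_{z_{<j}}$ satisfies a quadratic equation over $\mathbb L(q^*,\lambda)$. Its leading coefficient is the positive mass of block $j$. This field has transcendence degree at most $n+1$ over $\mathbb L$. So the optimal rows have at most $n+1$ distinct prefixes $z_{<j}$, and at most $2(n+1)$ distinct restrictions to blocks $1,\dots,j$.

*Playouts.* Take maximizers $q_T$ along a subsequence attaining $\limsup P_T^+/\sqrt T$, and assume by compactness that $q_T\to q^*$. Let $s$ be the vector of column counts, and let $\delta_T(x)=\langle x,q_T\rangle-\min_{x'}\langle x',q_T\rangle$. Then
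$$P_T^+=\mathbb E\max_x\big(\langle x,Tq_T-s\rangle-T\delta_T(x)\big).$$

A row that is not optimal for $q^*$ has $\delta_T(x)$ bounded away from zero. By Hoeffding's inequality, the positive part of its term has expectation $o(1)$.

For the optimal rows, drop the term $-T\delta_T(x)$. Blocks $1,\dots,j$ contribute at most $C\sqrt{T\ln n}$, because there are only $2(n+1)$ restrictions. The later blocks have vanishing mass and contribute $o(\sqrt T)$. $\square$

## 7 Combinatorial Information Markets

Consider a market with $n$ securities and any finite set of outcomes, and let each row of $M$ list the payouts under one outcome. The market maker posts prices in $\operatorname{conv}K$, with no limit on how fast they change. Each trade buys or sells one share.

The market maker's loss under the worst outcome is exactly the regret of Section 2.1. So $V_T$ is the least subsidy that covers every sequence of $T$ trades, and $P_T$ is the largest expected liability created by i.i.d. traders who buy or sell on a coin flip.

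By Theorem 4.1, such traders determine the required subsidy within a factor $(\log n)^{1+o(1)}$, however many outcomes there are. By Theorem 4.2, the exponent cannot be improved for general real payouts.

## 8 Open problem

We have determined the exponents of the gap between playouts and minimax play in two-sided games, but not its exact order. Our bounds differ by a factor $O((\log\log n)^2)$ for $n$ columns, and by $O(\sqrt{\log d})$ for rank $d$. **Is $V_T=O(\log n/\sqrt{\log\log n})\,P_T$ for every two-sided game with $n$ columns?**
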